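# The limits of common random number simulation for chains with densities and for finite chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Common random number (CRN) simulation bounds the distance of a Markov chain from stationarity by passing two copies through the same i.i.d. random functions. We study how far the total variation form of this bound can be improved by choosing the functions well. Let $T$ be the number of steps in which the best Markovian coupling joins any two states with probability $1/2$.

If the chain has a transition density with respect to a non-atomic measure, then some measurable choice of functions does the same in $O(T)$ steps. Moreover, the worst-case geometric rate of CRN can be brought arbitrarily close to the best Markovian rate.

On $N$ states the answer is different. For $T\ge40$ and large $N$, the largest possible value of the best CRN meeting time lies between $\exp(c(\log N)^{1-20/T})$ and $\exp(CT(\log N)^{1-1/T})$. The lower bound holds for a reversible chain. Thus the loss is always subpolynomial in $N$ when $T$ is bounded, but it can be a power of $N$ when $T$ is about $\log\log N$.

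## 1 Introduction

A user of Markov chain Monte Carlo needs to know when the chain is close to its target. Analytic bounds are hard to obtain, so it is attractive to estimate them by simulating coupled chains.

The simplest coupling to program writes the chain as $X_t=k_{\theta_t}(X_{t-1})$ and gives two copies the same i.i.d. inputs $\theta_t$. Johnson [10] used it as a convergence diagnostic, and Biswas and Mackey [3] used it to estimate Wasserstein bounds. Sixta, Rosenthal and Brown [17] turned it into a bound on the distance to stationarity at each iteration.

The bound of [17] is valid for every random function representation $k$, but its size depends on $k$. This raises the question of how good the best representation is. CRN is a Markovian coupling, so the best Markovian coupling is a limit that it cannot pass. It also has a further handicap. A Markovian coupling sees both copies before it moves them, whereas $k_\theta$ must move each copy without knowing where the other one is.

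We measure the cost of this handicap for exact meeting, which is what the total variation form of the bound requires.

- In Theorem 3.1 we show that, for a chain with a density with respect to a non-atomic measure, it costs only a constant factor in time and an arbitrarily small amount in the geometric rate.
- In Theorems 3.2 and 3.3 we show that on $N$ states, with Markovian coupling time at most a fixed $T\ge40$, the worst case is $\exp((\log N)^{1-\Theta(1/T)})$ steps.

The representations that we construct are generally discontinuous and use optimal couplings as ingredients. They show what the method can achieve in principle and are not meant as practical algorithms.

Section 2 fixes notation. Section 3 states the results and compares them with earlier work. Section 4 constructs the representation for chains with densities, and Section 5 constructs the finite example. The proofs are in Section 6.

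## 2 Background and Notation

Throughout, $P$ is a Markov kernel on a Polish space $\mathcal X$ with stationary distribution $\pi$. We write $\|\cdot\|$ for total variation distance and $[n]=\{1,\dots,n\}$. The constants $c,C$ are positive and universal.

**CRN and Markov chains.** A *representation* of $P$ is a jointly measurable random function $k_\theta$ with $k_\theta(x)\sim P(x,\cdot)$ for every $x$. CRN simulation sets $X_t=k_{\theta_t}(X_{t-1})$ and $Y_t=k_{\theta_t}(Y_{t-1})$, where the $\theta_t$ are i.i.d. and independent of $(X_0,Y_0)$.

Let $X_0\sim\mu$ and $Y_0\sim\nu$ be independent, with $\pi\ll\nu$. Theorem 3.1 of [17] bounds the $L^r$-Wasserstein distance between $\mu P^t$ and $\pi$ by the left side of

$$
K_s(\pi,\nu)^{1/r}\,E[d(X_t,Y_t)^{rs}]^{1/(rs)}\ \ge\ E_{\mu\otimes\pi}[d(X_t,Y_t)^r]^{1/r}.\tag{1}
$$

Here $r,s\ge1$, and $K_s(\pi,\nu)$ is the $L^{s/(s-1)}(\nu)$ norm of $d\pi/d\nu$. Inequality (1) is Hölder's inequality. With the discrete metric and $r=s=1$, the bound reads $\|\mu P^t-\pi\|\le K_1(\pi,\nu)\Pr(X_t\ne Y_t)$.

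**Markovian couplings.** A *Markovian coupling* is a possibly time-inhomogeneous Markov chain on $\mathcal X^2$ whose transitions from $(x,y)$ have marginals $P(x,\cdot)$ and $P(y,\cdot)$. Let $p_k(t)=\sup_{x,y}\Pr_{x,y}(X_t\ne Y_t)$ under the representation $k$. Let $p_M(t)$ be the infimum of the same quantity over Markovian couplings. Then

$$\|P^t(x,\cdot)-\pi\|\le p_M(t)\le p_k(t).$$

Copies can be kept together once they meet, so both sequences are nonincreasing and submultiplicative. Define

$$
t_M=\min\{t:p_M(t)\le\tfrac12\},\qquad t_{\rm CRN}=\min\{t:p_k(t)\le\tfrac12\text{ for some }k\}.
$$

The geometric rates are $\rho_M=\lim_t p_M(t)^{1/t}$ and $\rho_k=\lim_t p_k(t)^{1/t}$. Both limits equal the infimum over $t$.

For a finite chain, put $V_0(x,z)=1_{x=z}$ and $V_j(x,z)=\max E\,V_{j-1}(X',Z')$, with the maximum taken over couplings of $P(x,\cdot)$ and $P(z,\cdot)$. By backward induction, $V_j$ is the largest probability of agreement at time $j$ for two copies that each move by $P$ given their joint past and any auxiliary history. A Markovian coupling attains it.

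**Two tools.** If the marginals of a joint law are within $a$ and $b$ of two given laws in total variation, then the joint law is within $a+b$ of a coupling of them. To see this, modify each coordinate by a maximal coupling.

We also use the following special case of Theorem 1 of Bogdanov and Mossel [4].

**Proposition 2.1.** *Let $z$ be uniform on $\mathbb F_2^m$. Let $e$ be independent of $z$, with i.i.d. Bernoulli$(\epsilon)$ coordinates, where $\epsilon\le1/2$. If $f(z)$ and $g(z)$ are each uniform on a set of size $2^b$, then $\Pr(f(z)=g(z+e))\le2^{-\epsilon b}$.*

## 3 The best convergence bounds available from CRN simulation

The first theorem applies to any systematic scan Gibbs sampler whose full conditionals have Lebesgue densities, such as those in [17].

**Theorem 3.1.** *Suppose that $P(x,dy)=f(x,y)\psi(dy)$ for every $x$, where $\psi$ is $\sigma$-finite and non-atomic.*

*(a) Let $0<\varepsilon<1$ and $T\ge1$. Suppose that some Markovian coupling started from $\pi\otimes\pi$ has $\Pr(X_T\ne Y_T)\le\varepsilon$. Put $t=2T\max\{200,\lceil\log(4/\varepsilon)\rceil\}$. There is a representation such that, for all initial distributions $\mu,\nu$ and all $u\ge0$,*

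$$\Pr(X_{u+t}\ne Y_{u+t})\le3\varepsilon+\|\mu P^u-\pi\|+\|\nu P^u-\pi\|.$$

*(b) $t_M\le t_{\rm CRN}\le1604\,t_M$.*

*(c) $\inf_k\rho_k=\rho_M$.*

See Section 6.2 for a proof. Parts (b) and (c) concern worst-case starting points, so they are informative only for uniformly ergodic chains. Part (a) does not need uniform ergodicity.

For finite chains we have the following pair of bounds.

**Theorem 3.2.** *If $P$ has at most $N$ states, where $N\ge3$, and $t_M\le T$ with $T\ge1$, then*

$$t_{\rm CRN}\le\min\big\{\exp\big(CT(\log N)^{1-1/T}\big),\ 4NT\big\}.$$

See Section 6.3 for a proof. The bound $4NT$ is the elementary one given by independent updates.

**Theorem 3.3.** *There is a universal $N_0$ with the following property. For all $N\ge N_0$ and $T\ge40$, there is a lazy random walk on a multigraph with at most $N$ vertices such that $t_M\le T$, while*

$$\Pr(X_t\ne Y_t)>\tfrac12\qquad\text{for all }t\le\exp\big(c(\log N)^{1-20/T}\big)$$

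*for every representation, every starting point $X_0=x$, and $Y_0\sim\pi$.*

See Section 6.5 for a proof.

**Remark 1.** Take the discrete metric in Theorem 3.3. By (1), the CRN bound exceeds $1/2$ throughout the stated range, for every choice of $k,\mu,\nu,r,s$. The true total variation distance is at most $2^{-\lfloor t/T\rfloor}$. For any other metric, the CRN bound exceeds half the smallest distance between states. The lower bound also applies to coupling from the past [15] with i.i.d. one-step maps.

**Remark 2.** For fixed $T\ge40$, the largest value of $t_{\rm CRN}$ is $N^{o(1)}$ and exceeds every power of $\log N$. For $T=\lceil\log\log N\rceil$ it is a power of $N$. By Theorem 3.2, a fixed power of $N$ requires

$$T\ge(1-o(1))\frac{\log\log N}{\log\log\log N}.$$

We do not determine the constant multiplying $1/T$ in the exponent.

**Remark 3.** Append to the chain of Theorem 3.3 a uniform variable on $[0,1]$ that is redrawn independently at each step. This changes neither $t_M$ nor the distance to stationarity at positive times. Theorem 3.1 now applies, and $t_{\rm CRN}$ drops to at most $1604\,T$. So one irrelevant parameter can reduce the best CRN meeting time from $N^c$ to $O(\log\log N)$.

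**The approach of Sixta, Rosenthal and Brown [17].** They fix a natural representation of each sampler, find that exact meeting is out of reach in their simulations, and conclude that CRN is better suited to Wasserstein distance. Theorem 3.1 shows that, when a good Markovian coupling exists, this difficulty comes from the chosen representation.

Sixta and Rosenthal [16] study the optimality of CRN among coordinatewise couplings. Doukhan and Truquet [7] give uniformly ergodic autoregressions whose natural representation does not synchronize. Grimmett and Holmes [8] consider all representations of a finite chain and ask which states eventually coalesce. Our results bound the meeting time after optimizing over all representations.

**The approach of Li and Anantharam [14].** For a single step, coupling all pairs at once loses at most a factor $2$ in the discrete metric [12, 1, 14], and a factor $O(\log N)$ in any metric on $N$ points [14]. For Euclidean distance in dimension at least two, no finite factor is possible in general [14]. Such factors compound when they are applied at each step, so they do not give Theorem 3.1 or 3.2. One-step lower bounds do not give Theorem 3.3 either, because a representation can steer the copies towards pairs that it couples well.

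**The approach of Burdzy and Kendall [5] and Kumar and Ramesh [13].** These papers show that all Markovian couplings can be slower than the chain itself. By Theorem 3.1(c), this is the only obstruction to the worst-case meeting rate of CRN for chains with densities. In Theorem 3.3 that obstruction is absent.

## 4 A representation for chains with a transition density

The idea is to store a plan for the next $L$ moves in the fine position of the state. A random mask makes each copy's plan uniformly distributed, as the transition law requires. The copies share the mask, so their plans remain coordinated. Describing adapted couplings by automorphisms of a tree of words is an idea from ergodic theory; see [9].

**Discretization.** We may assume that $\psi$ is a probability measure. Given $\eta>0$, there are a partition $E_1,\dots,E_M$ into *cells* of positive $\psi$-measure, an integer $D$, and a stochastic matrix $\hat P$ with entries in $D^{-1}\mathbb Z$, with the following property. Write $i(x)$ for the cell of $x$, and put

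$$\bar P(x,\cdot)=\sum_j\hat P(i(x),j)\,\psi(\cdot\mid E_j),\qquad\delta(x)=\|P(x,\cdot)-\bar P(x,\cdot)\|.$$

Then $\int\delta\,d\pi\le\eta$.

To obtain this, take conditional expectations of $f$ under $\pi\otimes\psi$ along refining finite product partitions that generate the Borel sets. They converge in $L^1$. Merge null cells into other cells and round the entries.

**Plans.** Choose $\phi:[M]\times[D]\to[M]$ with $\phi(i,v)\sim\hat P(i,\cdot)$ for a uniform letter $v$. Extend $\phi$ to words by iteration. A bijection of $[D]^L$ is *causal* if, for each $j$, its first $j$ output letters depend only on its first $j$ input letters. It then acts on shorter words too.

Fix $T$ and a reference cell $i_0$. Let $\hat V_j$ be the optimal meeting probabilities of $\hat P$, and put $e(i)=1-\hat V_T(i,i_0)$.

A coupling of two rows of $\hat P$ lifts to a coupling of two uniform letters. By Birkhoff's theorem, an optimal one can be taken to be a permutation of $[D]$. Applying this at each step gives causal bijections $\gamma_i$ of $[D]^T$ such that, for uniform $v\in[D]^T$,

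$$\Pr\big(\phi(i,\gamma_i(v))\ne\phi(i_0,v)\big)=e(i).\tag{2}$$

Extend $\gamma_i$ to longer words by restarting every $T$ letters with $\gamma_{i'}$, where $i'$ is the cell reached from $i$ by the output so far.

Fix $L$, and let $G$ be the group of causal bijections of $[D]^L$. Since $\psi$ is non-atomic, each $E_i$ splits into pieces $E_{i,g}$, $g\in G$, of equal measure. We call $g$ the *plan* of a point of $E_{i,g}$.

> **Algorithm 1: the map $\bar k_\theta$.**
>
> The input $\theta$ consists of independent uniform variables $J\in\{0,\dots,L-1\}$, $v\in[D]$ and $h\in G$, and independent points $\xi_{i,g}\sim\psi(\cdot\mid E_{i,g})$. For $x\in E_{i,g}$:
>
> 1. *Rewrite.* For $a\in[D]^J$ and $b\in[D]^{L-J}$, set $g^*(ab)=g(a)\,\gamma_{\phi(i,g(a))}(b)$.
> 2. *Move.* Set $i'=\phi(i,g^*(v))$.
> 3. *Shift.* For $b\in[D]^{L-1}$ and $v'\in[D]$, let $g^+(bv')$ be $g^*(vb)$ with its first letter deleted and $v'$ appended.
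> 4. *Mask.* Return $\xi_{i',\,g^+\circ h}$.

Given $J$, the letter $g^*(v)$ and the plan $g^+\circ h$ are independent and uniform. Hence $\bar k_\theta(x)\sim\bar P(x,\cdot)$.

To obtain a representation of $P$, let $\bar f$ be the density of $\bar P$. Accept $y=\bar k_\theta(x)$ with probability $1\wedge f(x,y)/\bar f(x,y)$. Otherwise draw from the law proportional to $(f-\bar f)^+(x,\cdot)\,\psi$. Include the extra random numbers in $\theta$ and call the result $k_\theta(x)$. Conditionally on $J$,

$$k_\theta(x)\sim P(x,\cdot),\qquad\Pr(k_\theta(x)\ne\bar k_\theta(x))\le\delta(x).\tag{3}$$

**Blocks.** The rewrite at step $a$ affects the steps from $a+J_a$ onwards. So step $t$ is governed by the rewrite

$$a(t)=\max\{a\ge1:a+J_a\le t\},$$

when this set is nonempty. A *segment* is a maximal interval of steps on which $a(t)$ takes a constant value $a$. Its first step is $a+J_a$. Divide each segment, from its start, into *blocks* of $T$ steps and discard the remainder. Let $B_t$ be the number of blocks contained in $[t]$.

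**Lemma 4.1.** *Run two copies with $\bar k$. Condition on all the $J_a$ and on the history up to the start of a block, and let $i,i'$ be the cells at that time. The copies coincide at the end of the block with probability at least $1-e(i)-e(i')$.*

**Lemma 4.2.** *(a) If $L=100T^2$ and $b\ge200$ is an integer, then $\Pr(B_{2bT}=0)\le2e^{-b}$.*

*(b) For every $L$ and $0<\kappa<1$,*

$$E\kappa^{B_t}\le\kappa^{(t-L)/T}\big(1+(\kappa L)^{-1/2}\big)^{2t}.$$

The proofs are in Section 6.1.

## 5 Random walk and Gibbs sampler built from a code

In this example one move forgets which element of a coset the chain was at, and the next move has to choose an element again. A Markovian coupling can choose close elements of two close cosets. A single function can rarely do so. Khot and Naor [11] used quotients of the cube by codes in a related way to obstruct embeddings of Wasserstein metrics.

To make the obstruction persist over time, we scramble the state with a random table. The counting argument for the table is akin to the existence proof for non-malleable extractors [6].

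**Example 5.1.** Let $m$ be a large multiple of $100$, and let $\lambda$ be an integer with $16\le\lambda\le\sqrt m$. Put

$$n=\lambda m,\qquad\ell=m/100,\qquad W=2^m,\qquad q=\lfloor2^{m/(160000\lambda)}\rfloor.$$

Write $|\cdot|$ for Hamming weight. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\mathbb F_2^m$ of dimension $m/2$ and minimum distance greater than $6\ell$. Let $\Sigma=\mathbb F_2^m/\mathcal C$, and write $[z]$ for the coset of a vector $z$.

Define a random linear map $A:\mathbb F_2^n\to\mathbb F_2^m$ as follows. Arrange the $n$ positions in $m$ rows of length $\lambda$. Choose a uniform *pivot* $\alpha_i$ in each row $i$, independently. Then choose i.i.d. uniform non-pivot positions $\alpha'_i$ and i.i.d. Bernoulli$(1/200)$ variables $\chi_i$. Set

$$(Ay)_i=y_{\alpha_i}+\chi_i\,y_{\alpha'_i}.$$

Finally, condition on $|\chi|\le\ell$, which has probability at least $1/2$ by Markov's inequality. The map $A$ has three properties.

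- (A1) Every $e\in\mathbb F_2^m$ equals $A\Delta$ for some $\Delta$ supported on the pivots with $|\Delta|=|e|$.
- (A2) $|A\Delta|\le|\Delta|+\ell$ for every $\Delta$.
- (A3) Each column has expected weight at most $1/\lambda+\ell/(n-m)\le3/(2\lambda)$.

A *table* assigns to each $(w,j)\in[W]\times[q]$ such a map $A_{w,j}$ and a vector $b_{w,j}\in\mathbb F_2^m$. Let $\mathcal U=[W]\times\mathbb F_2^n$. For each $j\in[q]$, join $u=(w,y)\in\mathcal U$ to

$$\sigma(u,j)=[A_{w,j}y+b_{w,j}]\in\Sigma.$$

Let $P$ be the walk on this bipartite multigraph that holds with probability $1/2$ and otherwise follows a uniform edge.

By (A1), each $\sigma\in\Sigma$ has the same number of edges for every $(w,j)$. So $\pi$ is uniform on each side, and a move from $\Sigma$ draws a uniform *label* $w$.

**Near pairs and thin relations.** Call $(w,y)$ and $(\tilde w,\tilde y)$ *near* if $w=\tilde w$ and $|y-\tilde y|<\ell$. Call a symmetric relation $\mathcal R\subset\Sigma^2$ *thin* if it satisfies both of the following.

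- (T1) Each $\sigma$ is related to at most $|\Sigma|/q^2$ elements.
- (T2) Whenever $|\Delta|\ge\ell$, we have $\Pr\big(([z],[z+A\Delta])\in\mathcal R\big)\le4/q$, where $z$ is uniform and independent of $A$.

Thinness does not depend on the table.

**Lemma 5.1.** *Fix any table. Let $F$ send each $\sigma\in\Sigma$ to itself or to a neighbour. Then the relation*

$$\mathcal R_F=\{(\sigma,\tilde\sigma):F(\sigma),F(\tilde\sigma)\text{ are near vertices of }\mathcal U\}$$

*is thin.*

For a relation $\mathcal R$, let $\beta_{\mathcal R}(w)$ be the largest fraction of indices $j$ for which $\sigma(u,j)$ is related to some neighbour of $\tilde u$. The maximum is over all $u$ with label $w$ and all $\tilde u\in\mathcal U$ that are not near $u$.

**Lemma 5.2.** *For $m$ larger than a universal constant, there is a table such that*

*(a) $q^{-1}\sum_j|A_{w,j}\Delta|\le2|\Delta|/\lambda$ for all $w$ and $\Delta$;*

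*(b) $W^{-1}\sum_w\beta_{\mathcal R}(w)\le20n/q$ for every thin $\mathcal R$.*

We fix such a table.

**Lemma 5.3.** *(a) For every integer $b\ge1$, $\ p_M(8b+1)\le m(2/\lambda)^b+e^{-b}$.*

*(b) For every representation, with $X_0=x$ and $Y_0\sim\pi$,*

$$\Pr(X_t=Y_t)\le42\,n(t+2)^2/q.$$

The proofs are in Section 6.4.

**The Gibbs sampler.** The endpoints of a uniform edge define a target on $\mathcal U\times\Sigma$. Its two-block Gibbs sampler alternates the two kinds of move. The coupling in the proof of Lemma 5.3(a) joins two copies within $b+1$ sweeps with probability at least $1-m(2/\lambda)^b$.

Now suppose that each block is drawn as a function of the other block and of its own independent random numbers. Start one copy in stationarity, independently of the other. The $\mathcal U$-components are near at time $0$ with probability at most $2^{-m}$. In each sweep, conditioning on the map from $\Sigma$ to $\mathcal U$ and using Lemmas 5.1 and 5.2(b) shows that they first become near with probability at most $20n/q$. So CRN meets within $t$ sweeps with probability at most $2^{-m}+20nt/q$. This Gibbs statement covers only block-by-block representations, whereas Lemma 5.3(b) covers all representations of the walk.

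## 6 Appendix

### 6.1 Proofs of the lemmas in Section 4

**Proof of Lemma 4.1.** We first remove the masks. Write each copy's plan as $g=\tilde g\circ H$, where $H\in G$ is common to both copies and is initially the identity. Put $H_J(ab)=H(a)b$ for $a\in[D]^J$, and put $\tilde v=H_J(v)$. The definitions give

$$g^*=\tilde g^*\circ H_J,\qquad g^*(v)=\tilde g^*(\tilde v),\qquad g^+=\tilde g^+\circ H_J^+,$$

where $\tilde g^*$ is shifted at $\tilde v$ and $H_J$ is shifted at $v$. Take $H_J^+\circ h$ as the new $H$.

The cells and the plans $\tilde g$ therefore follow Algorithm 1 without masks, driven by the common letters $\tilde v_t$. Given all the $J_a$ and the past, $\tilde v_t$ is uniform.

In this unmasked process, a copy that starts a block in cell $i$ applies $\gamma_i$ to the $T$ common letters of the block. By (2), both copies end the block in the same cell with probability at least $1-e(i)-e(i')$.

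Suppose that they do, at step $t$. Each copy's remaining unmasked plan starts afresh with $\gamma$ from that cell. It is modified only by rewrites $a\le t$ with $a+J_a>t$, each of which restarts $\gamma$ from the cell then reached, and by the unchanged letter appended at the end. So it is determined by the current cell and the $J_a$. The two unmasked plans agree, and hence so do the masked plans. Step 4 then returns the same point for both copies. ∎

**Proof of Lemma 4.2.** The probability that $a(u)$ is undefined is

$$\prod_{j=1}^u(1-j/L)_+\le e^{-u^2/(2L)},$$

and it is zero for $u\ge L$. Let $S_t$ be the number of segments that meet $[t]$. If $S_t\ge b$, there are $a_1<\dots<a_b$ and $t_1<\dots<t_b$ in $[t]$ with $J_{a_i}=t_i-a_i$. Hence

$$\Pr(S_t\ge b)\le\binom tb^2L^{-b}.$$

Each segment wastes fewer than $T$ steps, so $B_t\ge(t-u)/T-S_t$ whenever $a(u)$ is defined.

For (a), take $t=2bT$ and $u=bT$. Then

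$$\Pr(B_t=0)\le e^{-b^2/200}+(4e^2/100)^b\le2e^{-b}.$$

For (b), take $u=L$ and use

$$E\kappa^{-S_t}\le\sum_b\binom tb^2(\kappa L)^{-b}\le\big(1+(\kappa L)^{-1/2}\big)^{2t}.\qquad∎$$

### 6.2 Proof of Theorem 3.1

We first transfer couplings from $P$ to $\hat P$. Let $(X_j,Z_j)$ be a Markovian coupling of $P$. Given the current pair, the law of the next pair of cells is within $\delta(X_j)+\delta(Z_j)$ of a coupling of the corresponding rows of $\hat P$. So $E\,\hat V_{T-j}(i(X_j),i(Z_j))$ increases by at most $E[\delta(X_j)+\delta(Z_j)]$ from $j$ to $j+1$. With $\bar\delta=\sum_{j<T}P^j\delta$, this gives

$$1-\hat V_T(i(x),i(z))\le\Pr\nolimits_{x,z}(X_T\ne Z_T)+\bar\delta(x)+\bar\delta(z),\qquad\int\bar\delta\,d\pi\le T\eta.\tag{4}$$

**Part (a).** Integrating (4) against $\pi\otimes\pi$ shows that $i_0$ can be chosen with

$$\int e(i(x))\,\pi(dx)\le\varepsilon+2T\eta.$$

Take $L=100T^2$. Suppose first that $X_0$ and $Y_0$ both have law $\pi$, with any joint law. By (3), given the $J_a$, each copy is stationary, and it departs within $t$ steps from the copy driven by $\bar k$ with probability at most $t\eta$.

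Apply Lemma 4.1 to the first block, whose position is a function of the $J_a$. This gives

$$\Pr(X_t\ne Y_t)\le2t\eta+\Pr(B_t=0)+2(\varepsilon+2T\eta+t\eta).$$

Lemma 4.2(a) gives $\Pr(B_t=0)\le\varepsilon/2$, so the total is at most $3\varepsilon$ for small $\eta$. For general initial laws, the law of $(X_u,Y_u)$ is within $\|\mu P^u-\pi\|+\|\nu P^u-\pi\|$ of a coupling of $\pi$ with itself. This proves (a).

**Part (b).** The first inequality is immediate. For the second, apply (a) with $T=u=4t_M$ and $\varepsilon=1/10$, using $p_M(T)\le1/16$. We get $p_k(1604\,t_M)\le3/10+2/16<1/2$.

**Part (c).** We always have $\rho_M\le\rho_k\le1$. So fix $\rho$ with $\rho_M<\rho<1$. Choose $T$ and $\kappa$ with $2p_M(T)<\kappa<\rho^T$. By Lemma 4.2(b), we can choose $L$ and then $K$, neither depending on $\eta$, such that

$$E\kappa^{B_t}\le K\rho^t,\qquad p_M(t)\le K\rho^{t+1}\qquad(t\ge0).$$

Take $i_0=i(z)$ for a point $z$ with $\bar\delta(z)\le T\eta$. Call a cell *bad* if $e(i)>\kappa/2$. By (4), we have $e(i(x))\le p_M(T)+\bar\delta(x)+T\eta$. Markov's inequality then shows that

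$$\eta'=\eta+\pi(\text{bad cells})\to0\qquad\text{as }\eta\to0.$$

Say that step $u$ *slips* if one of the copies starts it in a bad cell, or if $k$ and $\bar k$ move that copy differently. For any starting pair, this has probability at most $2(p_M(u-1)+\eta')$. By Lemma 4.1, from any pair of states, the probability of $t$ steps with no slip and no meeting is at most $E\kappa^{B_t}$.

Decompose according to the last slip and use the Markov property. We obtain

$$p_k(t)\le K\rho^t+\sum_{u=1}^t2(K\rho^u+\eta')K\rho^{t-u}\le(K+2K^2t)\rho^t+2Kt\eta'.$$

Recall that $\rho_k\le p_k(t)^{1/t}$ for every $t$. Letting $\eta\to0$ and then $t\to\infty$ gives $\inf_k\rho_k\le\rho$. ∎

### 6.3 Proof of Theorem 3.2

We would like to couple every state to one reference path, but the next random function does not know where that path is. So each state guesses a reference. Blurring the reference by a short random walk makes the guesses agree more often, at the price of a smaller meeting probability. This trade-off resembles the one in [2], and the entropy estimate along the walk is in the spirit of [18].

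In this subsection $X_0\sim\pi$, and $F_1,F_2,\dots$ are independent representations of $P$, possibly with different laws. We put $X_s=F_s\circ\dots\circ F_1(X_0)$. A *reference* at time $s$ is a random state $Z$ such that $(F_1,\dots,F_s,Z)$ is independent of $X_0$. We write $D(\cdot\|\cdot)$ for relative entropy and $I$ for mutual information.

**Lemma 6.1.** *Let $j,R\ge1$ be integers and let $\beta\ge1$. Given $F_1,\dots,F_s$ and a reference $Z$, there are $F_{s+1}$ and a reference $Z'$ at time $s+1$ such that*

$$E\,V_{j-1}(X_{s+1},Z')^\beta\ \ge\ \frac{E\,V_j(X_s,Z)^{3R\beta}}{2N^{1/R}}.$$

**Proof.** Write $X=X_s$, $V=V_j$ and $\Gamma=(F_1,\dots,F_s,Z)$. Let $\mathbb P$ be the law of $(\Gamma,X)$. Let $\Phi=E\,V(X,Z)^{3R\beta}$, which we may assume is positive. Define

$$\frac{dQ}{d\mathbb P}=\frac{V(X,Z)^{3R\beta}}\Phi,\qquad h=-E_Q\log V(X,Z).$$

Then $D(Q\|\mathbb P)=-\log\Phi-3R\beta h$.

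*Step 1: a walk on paths.* Draw $(\Gamma,X)\sim Q$. Run the optimal $j$-step coupling from $(X,Z)$, obtaining paths $\omega$ and $\omega'$. Put $\Lambda=(\Gamma,\omega')$, and let $Q_0$ be the law of $(\omega,\Lambda)$. Let $Q_1$ be the law obtained by conditioning the paths, given $(\Gamma,X)$, to end at the same state. Then $D(Q_1\|Q_0)=h$.

Under $Q_0$ and given $(\Gamma,X)$, the law of $\omega$ depends only on $X$, and that of $\omega'$ depends only on $\Gamma$. Hence, under $Q_1$,

$$I(\omega;\Gamma\mid X)\le h,\qquad I(\omega';X\mid\Gamma)\le h.\tag{5}$$

Let $\omega^0,\Lambda^1,\omega^1,\Lambda^2,\dots$ be the Markov chain in which every adjacent pair has law $Q_1$. Identify $(\omega^0,\Lambda^1)$ with $(\omega,\Lambda)$, and let $Z_r$ be the starting state of the path in $\Lambda^r$. We claim that

$$-E\log V(X,Z_r)\le(2r-1)h.\tag{6}$$

By the chain rule, the walk up to $\Lambda^r$ has relative entropy at most $(2r-1)h$ with respect to the walk built in the same way from $Q_0$. The same bound holds on average after conditioning on all the starting states and all the copies of $\Gamma$.

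Under this conditioning, the law of the paths in the $Q_0$-walk is a product of optimal path couplings, divided by the laws of the interior paths. This expression factors over time into one-step couplings of $2r$ copies of $P$. So the first and last paths end together with probability at most $V(X,Z_r)$. In the $Q_1$-walk they end together surely. The conditional relative entropy is therefore at least $-\log V(X,Z_r)$, which proves (6).

*Step 2: choosing the length.* The Markov property, stationarity and data processing give

$$I(Z_r;\Lambda^1\mid\omega^0)=I(Z_r;\Lambda^1)-I(Z_{r+1};\omega^1)\le I(Z_r;\Lambda^1)-I(Z_{r+1};\Lambda^1).$$

The sum over $r\le R$ is at most $\log N$. Fix $r\le R$ for which the left side is at most $(\log N)/R$. By (5),

$$I(Z_r;\Gamma\mid X)\le I(\omega;\Gamma\mid X)+I(Z_r;\Gamma\mid\omega)\le h+\frac{\log N}R,\qquad I(Z_r;X\mid\Gamma)\le h.\tag{7}$$

*Step 3: guessing the reference.* Let $q_x$, $q_\gamma$ and $q_{\gamma,x}$ be the conditional laws of $Z_r$ given $X=x$, given $\Gamma=\gamma$, and given both. Define them arbitrarily on null events.

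We use the exponential race coupling [1, 14]. Take new i.i.d. exponential variables $E_z$. Let $\zeta(x)$ minimize $E_z/q_x(z)$, and let $\zeta^*(\gamma)$ minimize $E_z/q_\gamma(z)$. Integrating over $E_z$ gives

$$\Pr(\zeta(x)=\zeta^*(\gamma)=z)=\Big(\sum_{z'}\max\Big\{\frac{q_x(z')}{q_x(z)},\frac{q_\gamma(z')}{q_\gamma(z)}\Big\}\Big)^{-1}\ge\Big(\frac1{q_x(z)}+\frac1{q_\gamma(z)}\Big)^{-1}.$$

Put $a=q_{\Gamma,X}(Z_r)/q_X(Z_r)$ and $b=q_{\Gamma,X}(Z_r)/q_\Gamma(Z_r)$. In the $Q_1$-walk, $E\log a$ and $E\log b$ are the two informations in (7), and $E(1/a+1/b)\le2$. Since $a+b=ab(1/a+1/b)$,

$$E\log(a+b)\le2h+(\log N)/R+\log2.$$

With $Z^*=\zeta^*(\Gamma)$, a change of measure gives

$$E_{\mathbb P}\big[1_{\zeta(X)=Z^*}V(X,Z^*)^\beta\big]\ge E\Big[\frac{\mathbb P(\Gamma,X)}{Q(\Gamma,X)}\,\frac{V(X,Z_r)^\beta}{a+b}\Big],$$

where the right side is computed in the $Q_1$-walk. By Jensen's inequality and (6), its logarithm is at least

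$$\log\Phi+3R\beta h-(2R-1)\beta h-2h-\frac{\log N}R-\log2\ \ge\ \log\frac\Phi{2N^{1/R}}.$$

*Step 4: moving.* For every state $z$, draw $z^+\sim P(z,\cdot)$. Draw $F_{s+1}(x)$ from the coupling that attains $V_j(x,\zeta(x))$, conditioned on its second coordinate being $\zeta(x)^+$. This is a representation of $P$, and it is independent of $(\Gamma,X_0)$.

Put $Z'=(Z^*)^+$. On the event $\zeta(X)=Z^*$, the conditional mean of $V_{j-1}(F_{s+1}(X),Z')$ is $V(X,Z^*)$. Jensen's inequality for the power $\beta$ completes the proof. ∎

**Proof of Theorem 3.2.** First let $k$ update all states independently. Two copies then move independently until they meet. The laws $P^T(x,\cdot)$ and $P^T(y,\cdot)$ overlap in mass at least $1/2$. By Cauchy–Schwarz, the copies meet within $T$ steps with probability at least $1/(4N)$. Hence $t_{\rm CRN}\le4NT$. This also gives the other bound when $T>\log N$, so assume $T\le\log N$.

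Put $H=(\log N)^{1-1/T}$ and $\alpha=e^{-8TH}$. We claim that there are $F_1,\dots,F_T$ and a reference $Z$ with $\Pr(X_T=Z)\ge\alpha$.

If $(\log N)^{1/T}<3$, a uniform $Z$ suffices. Otherwise take $R=\lfloor(\log N)^{1/T}/3\rfloor$. Since $V_T\ge1/2$, Step 4 with a constant $\zeta$ gives $F_1$ and $Z$ with $E\,V_{T-1}(X_1,Z)^\beta\ge2^{-\beta}$ for all $\beta\ge1$. Applying Lemma 6.1 a further $T-1$ times gives

$$\Pr(X_T=Z)\ge(2N^{1/R})^{-(T-1)}\,2^{-(3R)^{T-1}}\ge\alpha.$$

By Cauchy–Schwarz, these maps join two independent draws from $\pi$ with probability at least $\alpha^2$.

It remains to make the maps identically distributed. Put $u=T\lceil\log_2(4/\alpha^2)\rceil$. At each step, use independent updates with probability $1-1/u$. Otherwise use a fresh copy of $F_s$, with $s$ uniform in $[T]$. With probability at least $(uT)^{-T}/4$, the first $u$ steps use independent updates and the next $T$ steps use $F_1,\dots,F_T$ in order.

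On that event, at time $u$ the copies have either met or agree with two independent chains whose joint law is within $2\cdot2^{-u/T}\le\alpha^2/2$ of $\pi\otimes\pi$. So they meet by time $u+T$ with conditional probability at least $\alpha^2/2$. Therefore

$$t_{\rm CRN}\le(u+T)\big\lceil8(uT)^T\alpha^{-2}\big\rceil.$$

Since $u=O(T^2H)$ and $\log T\le H$, this is at most $e^{CTH}$. ∎

### 6.4 Proofs of the lemmas in Section 5

**Proof of Lemma 5.1.** If $F(\sigma)=(w,y)$, put $z_j(\sigma)=A_{w,j}y+b_{w,j}$. At least one of these vectors lies in $\sigma$; call one such vector $g(\sigma)$. If $F(\sigma)=\sigma$, let $g(\sigma)$ be any element of $\sigma$ and put $z_j(\sigma)=0$. By (A2),

$$(\sigma,\tilde\sigma)\in\mathcal R_F\quad\Longrightarrow\quad|g(\tilde\sigma)-z_j(\sigma)|\le2\ell\ \text{ for some }j.\tag{8}$$

A ball of radius $2\ell$ has at most $2^{0.15m}$ points, and $q\,2^{0.15m}\le|\Sigma|/q^2$. This proves (T1).

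For (T2), work with the unconditioned law of $A$ and intersect the event with $|\chi|\le\ell$. This costs a factor $2$.

Fix $\ell$ positions in the support of $\Delta$. The probability that at least half of them are pivots is at most $2^\ell\lambda^{-\ell/2}\le2^{-\ell}\le1/q$. Condition on pivots for which this does not happen. Then $A\Delta=e_0+e_1$, where $e_0$ is fixed and $e_1$ has i.i.d. Bernoulli$(\epsilon)$ coordinates with

$$\frac1{40000\lambda}\le\epsilon\le\frac1{200}.$$

Also $|e_1|\le|\chi|$.

Let $g_j(\sigma)$ be an element of the coset $\sigma+e_0$ closest to $z_j(\sigma)$, and put $z'=z+e_0$. Suppose that $([z],[z'+e_1])\in\mathcal R_F$ and $|e_1|\le\ell$. By (8), for some $j$, the vector $g([z'+e_1])+e_1$ is within $3\ell$ of $z_j([z])$. It lies in $[z]+e_0$, so by the minimum distance of $\mathcal C$ it equals $g_j([z])$. Thus

$$z'+g_j([z'+e_0])=(z'+e_1)+g([z'+e_1]).$$

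The left side is a function of $z'$ and the right side is a function of $z'+e_1$. Each function maps every coset bijectively onto $\mathcal C$. By Proposition 2.1, the equality has probability at most $2^{-\epsilon m/2}\le q^{-2}$. Summing over $j$, the probability in (T2) is at most $2(1/q+1/q)$. ∎

**Proof of Lemma 5.2.** Choose all the $A_{w,j}$ and $b_{w,j}$ independently, with $b_{w,j}$ uniform. It suffices to prove (a) for unit vectors. By (A3) and Hoeffding's inequality, (a) fails with probability at most $Wn\exp(-q/(2\lambda^2m^2))$. This tends to zero uniformly over $\lambda\le\sqrt m$.

For (b), fix a thin $\mathcal R$. For each $w$, fix $u_w$ with label $w$ and $\tilde u_w$ not near $u_w$. Call the entry $(w,j)$ a *hit* if

$$(\sigma(u_w,j),\sigma(\tilde u_w,\tilde j))\in\mathcal R\quad\text{for some }\tilde j.$$

The table entry used to compute the second coordinate is a *witness*. Put $M=4nW$.

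By (T2), entries are their own witnesses independently, each with probability at most $4/q$. So there are at least $M$ such entries with probability at most

$$\binom{Wq}M(4/q)^M\le2^{-M}.$$

Suppose next that at least $4M$ hits have a witness other than themselves, and choose one such witness for each. Keep every entry independently with probability $1/2$. On average, at least $M$ of these hits are kept while their witnesses are not. So there is a set $S$ of exactly $M$ entries, each with a witness outside $S$.

Fix $S$ and condition on the entries outside it. The cosets $\sigma(u_w,j)$, for $(w,j)\in S$, are independent and uniform. By (T1), each must fall in a prescribed set of density at most $1/q$. A union bound over $S$ gives probability at most $\binom{Wq}Mq^{-M}\le2^{-M}$.

There are at most $2^{|\Sigma|^2}=2^W$ relations and $2^{(2n+m)W}$ choices of $(u_w,\tilde u_w)_w$. Their product is at most $2^{3nW}$. So with probability at least $1-2^{1-nW}$, every choice has fewer than $5M$ hits. Dividing by $Wq$ gives (b). ∎

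**Proof of Lemma 5.3(a).** If the copies are on opposite sides, let exactly one of them move, each with probability $1/2$. Once they are on the same side, let them hold and move together. From $\mathcal U$, use the same index $j$ for both.

From $\sigma,\tilde\sigma\in\Sigma$, let $e$ be a vector of least weight in $\tilde\sigma-\sigma$. If the first copy takes the edge $((w,y),j)$, let the second take $((w,y+\Delta),j)$, where (A1) gives $\Delta$ with $A_{w,j}\Delta=e$ and $|\Delta|=|e|$. This is a bijection between the edges at $\sigma$ and the edges at $\tilde\sigma$, so it is a coupling.

By Lemma 5.2(a), each round trip from $\Sigma$ multiplies the expected distance between the two cosets by at most $2/\lambda$. The distance starts at no more than $m$. So after $2b+1$ moves the copies differ with probability at most $m(2/\lambda)^b$. By Hoeffding's inequality, $8b$ steps contain fewer than $2b+1$ moves with probability at most $e^{-b}$. ∎

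**Proof of Lemma 5.3(b).** Let $\tau$ be the first time at which the copies are near. We claim that for each fixed thin $\mathcal R$ and each $a\ge0$,

$$\Pr\big(a<\tau,\text{ and the pair first belongs to }\mathcal R\text{ at time }a\big)\le41n/q.\tag{9}$$

For $a=0$, this follows from (T1).

For $a\ge1$, some copy must move at step $a$ from a vertex $u=(w,y)$ into $\Sigma$. The other copy must then be at a neighbour of a vertex $\tilde u$ that is not near $u$ and is determined at time $a-1$. If the other copy was in $\mathcal U$, take $\tilde u$ to be its position. If it was in $\Sigma$, it must hold, and we take any of its neighbours with a label other than $w$. So the conditional probability is at most $\beta_{\mathcal R}(w)$.

The label of $Y_{a-1}$ is uniform given $Y_{a-1}\in\mathcal U$. The label of $X_{a-1}$ is uniform given that $X_{a-1}\in\mathcal U$ and that $X$ has already visited $\Sigma$. By Lemma 5.2(b), each of these two cases contributes at most $20n/q$.

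In the remaining case, $X_a$ is one of the at most $q$ neighbours of the starting point $x$. By (T1), the stationary state $Y_a$ is related to one of them with probability at most $1/q$. This proves (9).

We have $\Pr(\tau=0)\le2^{-m}$. Suppose that $\tau=t\ge1$. The copies were not both in $\mathcal U$ at time $t-1$, since they would then have been near already. If exactly one was in $\mathcal U$, the other had to draw the same label, which has probability at most $2^{-m}$.

Otherwise $(X_{t-1},Y_{t-1})\in\mathcal R_F$, where $F=k_{\theta_t}$. This relation is almost surely thin by Lemma 5.1, and it is independent of the past. Summing (9) over $a<t$ gives

$$\Pr(\tau=t)\le2^{-m}+41nt/q,\qquad\text{so}\qquad\Pr(\tau\le t)\le21n(t+1)^2/q.$$

If $X_t=Y_t$, then with probability $1/2$ the copies are at the same vertex of $\mathcal U$ at time $t+1$. Hence $\Pr(X_t=Y_t)\le2\Pr(\tau\le t+1)$. ∎

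### 6.5 Proof of Theorem 3.3

Put $b=\lfloor(T-1)/8\rfloor$, so that $b\ge\max\{4,T/10\}$. Let

$$\lambda=16\lceil(\log_2N)^{1/b}\rceil,$$

and let $m$ be the largest multiple of $100$ with $2\lambda m\le\log_2N$.

Since $\lambda\le32(\log_2N)^{1/4}$, there is a universal $N_0$ beyond which $\lambda\le\sqrt m$ and $m$ is large enough for Example 5.1 and Lemma 5.2. The multigraph has $2^{m+n}+2^{m/2}\le N$ vertices. Lemma 5.3(a) gives

$$p_M(T)\le8^{-b}+e^{-b}<\tfrac12.$$

By Lemma 5.3(b), we have $\Pr(X_t\ne Y_t)>1/2$ as long as $(t+2)^2<q/(84n)$. Since $m/\lambda\ge\sqrt m$ and $n\le m^{3/2}$, this holds for all $t\le\exp(c_1m/\lambda)$, with $c_1>0$ universal, once $N_0$ is large enough. Finally,

$$\frac m\lambda\ge\frac{\log_2N}{4\lambda^2}\ge\frac{(\log N)^{1-2/b}}{4096}\ge\frac{(\log N)^{1-20/T}}{4096}.\qquad∎$$
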